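# Local Realization of Newton's Method as a Gauss-Newton Method for Nonzero Residual Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthogonality condition of Sheng and Zou says that each step of their method is a Gauss-Newton step for another residual function with the same norm. We ask whether a single such function can reproduce Newton's method, or any other given iteration, throughout a neighborhood of a minimizer with nonzero residual and positive definite Hessian. For smooth data, the only obstruction is a first-order condition at the minimizer, and Newton's method satisfies it. For analytic data in $n$ variables, $n+1$ components suffice, and the analytic residual function with $n+1$ components is unique up to a constant orthogonal factor. For $C^\infty$ data, $n+2$ components of class $C^k$ suffice for each finite $k$. For every $n\ge2$, we construct a $C^\infty$ problem whose Newton iteration cannot be reproduced with $n+1$ components of class $C^4$.

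**Keywords:** Nonlinear least squares problems, Gauss-Newton method, Newton's method, Sheng-Zou correction, equivalent residual functions

## 1. Introduction

Let $r:\mathbf R^n\to\mathbf R^m$ be a residual function with Jacobian matrix $J$, and suppose that we wish to

$$\text{minimize } f(x)\equiv\tfrac12\|r(x)\|^2. \tag{1.1}$$

We write $g=J^\top r$ for the gradient of $f$ and $G=J^\top J+\sum_i r_i\nabla^2r_i$ for its Hessian. The Gauss-Newton method discards the second part of $G$. At a minimizer $x_*$ with $r(x_*)\neq0$, it therefore converges only linearly in general, and it may fail to converge locally [3].

Sheng and Zou [12] retained the form of the Gauss-Newton method but corrected the Jacobian. Their step $d$ solves

$$\text{minimize } \tfrac12\|r+(J+W)d\|^2,\qquad\text{where } W^\top r=0. \tag{1.2}$$

The matrix $W$ is updated so that $d$ approximates the Newton step. Yabe [14] extended their update to a Broyden family, and Ogasawara and Yabe [11] proved local and q-superlinear convergence of that family for nonzero residual problems.

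Call $\tilde r$ *equivalent* to $r$ if $\|\tilde r(x)\|=\|r(x)\|$ identically. We shall see that (1.2) is precisely a Gauss-Newton model for an equivalent residual function. The Sheng-Zou-Broyden method thus rewrites the problem at every iteration. This suggests a question that seems not to have been considered. *Can the problem be rewritten once and for all, so that the plain Gauss-Newton method generates exactly the Newton iterates? If so, how many components are needed?*

We answer this question locally, for a general iteration $x_+=x-v(x)$ with $v(x_*)=0$. Assume that $r(x_*)\ne0$ and that $G(x_*)$ is positive definite. Two necessary conditions are easy to find: $G(x_*)v'(x_*)$ must be symmetric positive definite, and $\tilde r$ must have at least $n+1$ components. Under the first condition we prove the following.

1. If $f$ and $v$ are analytic, the iteration is the Gauss-Newton method of an equivalent analytic residual function with $n+1$ components. This function is unique up to a constant orthogonal factor (Theorem 1).
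2. If $f$ and $v$ are $C^\infty$, then $n+2$ components of class $C^k$ suffice for each finite $k$ (Theorem 2).
3. For $n\ge2$ and $k\ge4$, the number $n+2$ cannot be lowered, even for Newton's method (Theorem 3).

It is well known that Gauss-Newton matrices depend on how the objective is represented; see Martens [8]. The closest results known to us concern gradient flows. Bárta, Chill and Fašangová [1] showed that, away from equilibria, a system with a strict Lyapunov function is a gradient system for some metric. Brooks and Maas [2] found the first-order condition under which a smooth metric also exists at the equilibria. Our necessary condition is the corresponding one. Li, Wang, Lee and Arora [7] used Nash's embedding theorem [10] to represent mirror descent flows as reparametrized gradient flows. In the same spirit, one could combine [2] with Nash's theorem to obtain a residual function with $O(n^2)$ components. We instead solve for the residual function directly, which gives the exact numbers and the uniqueness statement.

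Section 2 fixes notation and assumptions. Section 3 relates (1.2) to equivalent residual functions. Section 4 collects four analytic tools, and Section 5 contains the main theorems.

## 2. Notation and Assumptions

The symbol $\|\cdot\|$ denotes the Euclidean norm, $a\cdot b=a^\top b$, and $e_i$ is the $i$th unit vector. A prime denotes a Jacobian matrix, and the subscript $*$ denotes evaluation at $x_*$. *Smooth* means $C^\infty$, and *analytic* means real analytic. The letter $C$ denotes constants that may change from line to line.

We assume the following throughout.

**(A1)** The function $r$ is smooth near $x_*$.

**(A2)** We have $g(x_*)=0$, and $G_*$ is positive definite.

**(A3)** We have $r(x_*)\ne0$.

We translate the variables so that $x_*=0$. An iteration $x_+=x-v(x)$ is identified with its *step field* $v$, a smooth vector field near $0$ with $v(0)=0$. We put $\Lambda=v'(0)$. Newton's method has $v=G^{-1}g$ and $\Lambda=I$.

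## 3. Sheng-Zou Corrections and Equivalent Residual Functions

We first interpret the constraint in (1.2).

**Proposition 1.** *Let $r(\bar x)\ne0$ and $W\in\mathbf R^{m\times n}$. Then $W^\top r(\bar x)=0$ if and only if some smooth equivalent residual function has value $r(\bar x)$ and Jacobian $J(\bar x)+W$ at $\bar x$.*

*Proof.* Differentiating $\|\tilde r\|^2=\|r\|^2$ at $\bar x$ proves the "if" part. Conversely, put $\bar r=r(\bar x)$, $d=x-\bar x$ and

$$\tilde r(x)=\exp\Big(\frac{(Wd)\bar r^\top-\bar r(Wd)^\top}{\|\bar r\|^2}\Big)r(x).$$

The exponent is skew-symmetric, so $\|\tilde r\|=\|r\|$. Since $W^\top\bar r=0$, we have $\tilde r(x)=\bar r+(J(\bar x)+W)d+O(\|d\|^2)$. □

A *realization* of a step field $v$ is an equivalent $C^1$ residual function $\tilde r$, defined near $0$, whose Jacobian $\tilde J$ has full column rank and whose Gauss-Newton step is $-v$. Its number of components may differ from $m$. Since equivalence implies $\tilde J^\top\tilde r=g$, the equations to be solved are

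$$\|\tilde r\|^2=2f,\qquad \tilde J^\top\tilde J\,v=g. \tag{3.1}$$

They are invariant under smooth changes of variables, with $v$ transformed as a vector field. We call $v$ *admissible* if $G_*\Lambda$ is symmetric positive definite.

**Proposition 2.** *If $v$ has a realization, then $v$ is admissible and the realization has at least $n+1$ components.*

*Proof.* Put $B=\tilde J_*^\top\tilde J_*$. The linear terms in (3.1) give $B\Lambda=G_*$, so $G_*\Lambda=G_*B^{-1}G_*$. Moreover, $\tilde r_*\ne0$ is orthogonal to the $n$ independent columns of $\tilde J_*$. □

Conversely, if $v$ is admissible, then $B=G_*\Lambda^{-1}=G_*(G_*\Lambda)^{-1}G_*$ is symmetric positive definite. A linear change of variables makes $B=I$ and $G_*$ diagonal. We may then assume that

$$G_*=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad\lambda_i>0. \tag{3.2}$$

## 4. Preliminaries

Let $\mathcal W$ be the Banach algebra of real power series $\sum h_\alpha x^\alpha$ with norm $\sum|h_\alpha|$. Let $\mathcal Y\subset\mathcal W^n$ consist of the series without constant or linear terms. Let $\mathcal X$ be the Banach space of those $w\in\mathcal Y$ for which the norm $\sum_{i,\alpha}|\alpha||w_{i,\alpha}|$ is finite.

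The first proposition shows that the linearization of (3.1) has no resonances, whatever the positive numbers $\lambda_i$ are.

**Proposition 3.** *For $\Lambda$ as in (3.2), the operator $\mathcal Aw=(w'+w'^\top)\Lambda x$ is invertible on the homogeneous polynomial vector fields of each degree at least two. It is also an isomorphism from $\mathcal X$ onto $\mathcal Y$.*

*Proof.* For a multi-index $\gamma$ with $|\gamma|\ge3$, consider the fields $\sum_i c_ix^{\gamma-e_i}e_i$. Here and below, $i$ ranges over the indices with $\gamma_i\ge1$. Every monomial field of degree at least two belongs to exactly one of these spaces. The operator $\mathcal A$ preserves each space and acts on $c$ by

$$A_\gamma=D+\gamma\lambda^\top,\qquad D=\operatorname{diag}(d_i),\qquad d_i=\lambda\cdot\gamma-2\lambda_i.$$

Since $|\gamma|\ge3$, at most one $d_i$ is nonpositive.

Suppose that $A_\gamma c=0$, that is, $d_ic_i=-\gamma_i(\lambda\cdot c)$. If $\lambda\cdot c=0$, then at most one $c_i$ is nonzero, and hence $c=0$. If $\lambda\cdot c\ne0$, then no $d_i$ vanishes and

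$$1+\sum_i\gamma_i\lambda_i/d_i=0. \tag{4.1}$$

In this case some $d_i$ is negative, say $d_1=-\eta$, which forces $\gamma_1=1$. Put $\mu=\sum_{i\ne1}\gamma_i\lambda_i=\lambda_1-\eta$. This sum has at least two terms counted with multiplicity, so $\mu>\lambda_i$ for $i\ne1$. Thus $d_i=2\mu+\eta-2\lambda_i>\eta$ for $i\neq1$. The left-hand side of (4.1) is then less than $1-\lambda_1/\eta+\mu/\eta=0$, a contradiction. Hence $A_\gamma$ is invertible.

For large $|\gamma|$, all $d_i$ exceed $\lambda\cdot\gamma/2$, and

$$A_\gamma^{-1}=D^{-1}-\frac{D^{-1}\gamma\lambda^\top D^{-1}}{1+\lambda^\top D^{-1}\gamma}=O(1/|\gamma|).$$

Together with $A_\gamma=O(|\gamma|)$, this proves the second assertion. □

For smooth data we use weighted spaces of Kondrat'ev type [6]. Let $n\ge2$, and let $\mathcal H^s_N$ be the space of functions on $\mathbf R^n\setminus\{0\}$ with finite norm

$$\Big(\sum_{|\alpha|\le s}\int\|x\|^{2|\alpha|-2N-n}\|\partial^\alpha w\|^2dx\Big)^{1/2}.$$

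Integration over a ball $\mathcal B$ about $0$ defines $\mathcal H^s_N(\mathcal B)$. The map $w\mapsto e^{-Nt}w(e^t\sigma)$ identifies $\mathcal H^s_N$ with the Sobolev space $H^s(\mathbf R\times S^{n-1})$. Consequently:

- For $s>n/2$, multiplication is bounded from $\mathcal H^s_N\times\mathcal H^s_{N'}$ to $\mathcal H^s_{N+N'}$.
- If $w\in\mathcal H^s_N$ and $|\alpha|<s-n/2$, then $\partial^\alpha w$ is continuous off $0$ and is $O(\|x\|^{N-|\alpha|})$.
- For $s\ge2$ and noninteger $N>0$, the Laplacian is an isomorphism $\mathcal H^s_N\to\mathcal H^{s-2}_{N-2}$.

For the last fact, take the Fourier transform in $t$ and expand in spherical harmonics of degree $l$. The Laplacian becomes multiplication by $(N+\mathrm i\xi-l)(N+\mathrm i\xi+l+n-2)$, whose modulus is comparable to $1+\xi^2+l^2$.

The next decomposition is Günther's device [4] for avoiding loss of derivatives, placed in these spaces.

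**Proposition 4.** *Let $s>n/2+2$, $N>2$ and $2N\notin\mathbf Z$. There are bounded quadratic maps $w\mapsto F\in\mathcal H^s_{2N-1}$ and $w\mapsto V\in\mathcal H^s_{2N-2}$ on vector-valued $w\in\mathcal H^s_N$ such that*

$$w'^\top w'=F'+F'^\top+V.$$

*Proof.* Define $F$ and $V$ by

$$\Delta F_j=\Delta w\cdot\partial_jw,\qquad \Delta V_{ij}=2\sum_l\partial_{il}w\cdot\partial_{jl}w-2\Delta w\cdot\partial_{ij}w.$$

The bounds follow from the three facts above. By the product rule, $w'^\top w'-F'-F'^\top-V$ is harmonic off $0$. It belongs to $\mathcal H^{s-1}_{2N-2}$, so it vanishes. □

We say that a smooth function on $\mathcal B\setminus\{0\}$ has *order* $d$ if each derivative $\partial^\alpha$ of it is bounded by $C_\alpha\|x\|^{d-|\alpha|}$. Multiplication by such a function is bounded from $\mathcal H^s_N(\mathcal B)$ to $\mathcal H^s_{N+d}(\mathcal B)$.

**Proposition 5.** *Let $\mathcal B$ have radius at most one. Let $v$ be smooth on its closure, with $v(0)=0$ and $x\cdot v\ge\mu\|x\|^2$ for some $\mu>0$. Let $Z$ be a matrix function of order zero, and let $s>n/2+1$. For all large $N$, the equation*

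$$a'v=Za+h$$

*has a bounded linear solution operator $h\mapsto a$ on $\mathcal H^s_N(\mathcal B)$.*

*Proof.* Let $\phi^t$ be the flow of $-v$. Define $R^t(x)$ by $\partial_tR^t=R^tZ(\phi^t(x))$ and $R^0=I$. Gronwall's inequality, applied successively to the differentiated equations, gives

$$e^{-Ct}\|x\|\le\|\phi^t(x)\|\le e^{-\mu t}\|x\|,\qquad \det(\phi^t)'\ge e^{-Ct},$$

$$\|\partial^\alpha\phi^t\|\le Ce^{Ct},\qquad\|\partial^\alpha R^t\|\le Ce^{Ct}\|x\|^{-|\alpha|}$$

for $t\ge0$ and $|\alpha|\le s$. Therefore

$$\|x\|^{|\alpha|}\big\|\partial^\alpha[R^t(h\circ\phi^t)]\big\|\le Ce^{Ct}\sum_{|\beta|\le s}\|x\|^{|\beta|}\|(\partial^\beta h)\circ\phi^t\|.$$

For $N\ge s$, the substitution $y=\phi^t(x)$ now shows that $h\mapsto R^t(h\circ\phi^t)$ has norm at most $Ce^{(C-\mu N)t}$, with $C$ independent of $N$. For large $N$, the formula $a=\int_0^\infty R^t(h\circ\phi^t)\,dt$ thus defines a bounded operator. The flow property gives

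$$R^t(a\circ\phi^t)=\int_t^\infty R^\tau(h\circ\phi^\tau)\,d\tau,$$

and differentiation at $t=0$ gives the equation. □

The last tool is a Carleman estimate, obtained by the classical method (see [5]). Let $t\in[0,T]$ and $u\in\mathbf T=\mathbf R/2\pi\mathbf Z$, and let subscripts $t,u$ denote derivatives. Put

$$\varphi(t)=t-\frac{t^2}{4T},\qquad \|z\|_\tau=\|e^{-\tau\varphi}z\|_{L^2([0,T]\times\mathbf T)}.$$

Since $1/2\le\varphi'\le1$, the inequalities of Young and Hardy give

$$\Big\|\int_0^th\Big\|_\tau\le\frac2\tau\|h\|_\tau,\qquad \Big\|\frac1t\int_0^th\Big\|_\tau\le2\|h\|_\tau. \tag{4.2}$$

**Proposition 6.** *Let $b$ be a real $C^1$ function on $[0,T]\times\mathbf T$ with $|b_t|\le C_0|b|$, where $8C_0T\le1$. Let $z$ be $C^2$, with $z=z_t=0$ at $t=0$. Then, for all large $\tau$,*

$$\tau^{3/2}\|z\|_\tau+\tau^{1/2}\|z_t\|_\tau+\tau^{-1/2}\|bz_u\|_\tau\le C\big(\|z_{tt}-bz_u\|_\tau+\tau^{3/2}e^{-\tau\varphi(T)}\big),$$

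*where $C$ is independent of $\tau$.*

*Proof.* Put $w=e^{-\tau\varphi}z$ and $p=\tau\varphi'$. Then

$$e^{-\tau\varphi}(z_{tt}-bz_u)=X+Y+p'w,\qquad X=w_{tt}+p^2w,\quad Y=2pw_t-bw_u.$$

Integration by parts, with $p'=-\tau/(2T)$, yields

$$2\iint XY=\iint\Big[\frac\tau T(w_t^2+3p^2w^2)+2b_tw_uw_t+b_u(p^2w^2-w_t^2)\Big]+O(\tau^3e^{-2\tau\varphi(T)}).$$

Since $|bw_u|\le|Y|+2\tau|w_t|$, we have

$$|2b_tw_uw_t|\le\tfrac12Y^2+(2C_0^2+4C_0\tau)w_t^2.$$

Hence, for large $\tau$,

$$\iint(X+Y)^2\ge\iint\Big[\frac12Y^2+\frac\tau{4T}(w_t^2+\tau^2w^2)\Big]-C\tau^3e^{-2\tau\varphi(T)}.$$

The term $(p'w)^2=O(\tau^2w^2)$ can be absorbed. The assertion follows from $e^{-\tau\varphi}z_t=w_t+pw$ and the bound on $|bw_u|$. □

## 5. Realization of Iterations by the Gauss-Newton Method

We begin with analytic data. The use of scaling and the implicit function theorem follows a familiar proof of Poincaré's linearization theorem (see Meyer [9]).

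**Theorem 1.** *Suppose that (A1)–(A3) hold and that $f$ and $v$ are analytic. Then $v$ has a realization if and only if it is admissible. In that case it has an analytic realization with $n+1$ components. Any two such realizations differ near $x_*$ by a constant orthogonal factor.*

*Proof.* Necessity is Proposition 2, so assume (3.2). An analytic realization with $n+1$ components has $\tilde J_*^\top\tilde J_*=I$ and $\tilde J_*^\top\tilde r_*=0$. After multiplication by a constant orthogonal matrix, it therefore has the form

$$\tilde r=\big(y,\sqrt{2f-y\cdot y}\big),\qquad y=x+w(x),\quad w=O(\|x\|^2).$$

For functions of this form, (3.1) is equivalent to

$$y'^\top y'v-g+\frac{(g-y'^\top y)(g-y'^\top y)^\top v}{2f-y\cdot y}=0. \tag{5.1}$$

For a function $h$ vanishing at $0$, write $h_\varepsilon(x)=h(\varepsilon x)/\varepsilon$. With $y=x+w$, define

$$\Theta(\varepsilon,w)=y'^\top y'v_\varepsilon-g_\varepsilon+\varepsilon^2\frac{(g_\varepsilon-y'^\top y)(g_\varepsilon-y'^\top y)^\top v_\varepsilon}{2f(\varepsilon x)-\varepsilon^2y\cdot y}.$$

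For $\varepsilon\ne0$, a series $w$ solves (5.1) if and only if $\Theta(\varepsilon,w_\varepsilon)=0$.

The components of $v_\varepsilon$, $g_\varepsilon$ and $f(\varepsilon x)$ depend analytically on small $\varepsilon$ as elements of $\mathcal W$, with $v_0=g_0=\Lambda x$. The denominator is invertible in $\mathcal W$ near $(\varepsilon,w)=(0,0)$ by (A3). Also, $\Theta$ has no constant or linear terms in $x$. Thus $\Theta$ is a $C^1$ map from a neighborhood of $(0,0)$ in $\mathbf R\times\mathcal X$ to $\mathcal Y$, and

$$\Theta(0,w)=\mathcal Aw+w'^\top w'\Lambda x.$$

By Proposition 3 and the implicit function theorem, $\Theta(\varepsilon,\cdot)$ has exactly one zero in a fixed small ball of $\mathcal X$ for each small $\varepsilon$. Undoing the scaling gives an analytic realization.

Finally, every analytic solution $w=O(\|x\|^2)$ of (5.1) satisfies $w_\varepsilon\to0$ in $\mathcal X$ as $\varepsilon\to0$. Any two such solutions therefore coincide. □

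For smooth data we first solve (3.1) formally and then remove the remainder, as in Sternberg's theorem [13]. One additional component makes the second step possible.

Let $n\ge2$, assume (3.2), and consider

$$r_0=\Big(y,\ \tfrac12\|x\|^2,\ \sqrt{2f-\|y\|^2-\tfrac14\|x\|^4}\Big),\qquad y\sim x+\sum_{j\ge2}w_j,$$

where $w_j$ is homogeneous of degree $j$. The Taylor series of $r_0'^\top r_0'v-g$ has no terms of degree below two. Its part of degree $j\ge2$ is $\mathcal Aw_j$ plus an expression in $w_2,\dots,w_{j-1}$ and the data. By Proposition 3 and Borel's lemma, we can choose a smooth $y$ such that

$$e\equiv g-r_0'^\top r_0'v$$

vanishes to infinite order at $0$.

Let $\nu$ be the smooth unit vector field orthogonal to $r_0,\partial_1r_0,\dots,\partial_nr_0$ with $\nu(0)=e_{n+1}$. These $n+2$ vectors form a basis near $0$, so we can write

$$\partial_{ij}r_0=\sum_l\Gamma^l_{ij}\partial_lr_0+K_{ij}r_0+H_{ij}\nu \tag{5.2}$$

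with smooth coefficients and $H(0)=I$. Put $\Gamma(a)=\sum_la_l\Gamma^l$. Fix a ball $\mathcal B$ as in Proposition 5, so small that this basis is defined and $H\succeq I/2$ on its closure.

**Lemma 1.** *Let $s>n/2+1$ and let $N$ be large. The equation*

$$\big(a'+a'^\top-2\Gamma(a)-2bH\big)v=h \tag{5.3}$$

*has a bounded linear solution operator sending $h\in\mathcal H^s_N(\mathcal B)$ to a vector $a\in\mathcal H^s_N(\mathcal B)$ and a scalar $b\in\mathcal H^s_{N-1}(\mathcal B)$.*

*Proof.* Put $Da=v'^\top a+2\Gamma(a)v$, and consider

$$b=-\frac{v\cdot(Da+h)+a\cdot v'v}{2v^\top Hv},\qquad a'v=Da+2bHv+h. \tag{5.4}$$

The coefficients in the formula for $b$ have order $-1$. After substitution, the equation for $a$ has coefficients of order zero. Proposition 5 therefore solves (5.4) with the stated bounds.

The choice of $b$ gives $v\cdot a'v+a\cdot v'v=0$. Hence $v\cdot a$ is constant along the trajectories of $-v$. These tend to $0$, so $v\cdot a=0$ identically. Differentiation gives $a'^\top v=-v'^\top a$, and adding this to the second equation of (5.4) gives (5.3). □

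**Theorem 2.** *Suppose that (A1)–(A3) hold and that $v$ is admissible. For every finite $k\ge1$, the field $v$ has a $C^k$ realization with $n+2$ components.*

*Proof.* If $n=1$, put $\rho=\|r\|$ and take $\tilde r=\rho\,(\cos\vartheta,\sin\vartheta,0)$, where $\rho^2\vartheta'^2=g/v-\rho'^2$. The right-hand side is smooth and positive near $0$.

Let $n\ge2$. Fix $s>k+n/2+2$ and a large $N>k+2$ with $2N\notin\mathbf Z$. Take a smooth cutoff $\zeta$ supported in $\mathcal B$ and equal to one near $0$. The function $e^\varepsilon(x)=\zeta(x/\varepsilon)e(x)$ tends to zero in $\mathcal H^s_{2N-1}(\mathcal B)$ as $\varepsilon\to0$.

Given an $\mathbf R^{n+2}$-valued $w\in\mathcal H^s_N$, let $F,V$ be as in Proposition 4, and set

$$\sigma=-\tfrac12\|w\|^2,\qquad h=e^\varepsilon+\big(2\sigma K-2\Gamma(F)-V\big)v\in\mathcal H^s_{2N-1}(\mathcal B).$$

Let $a,b$ be given by Lemma 1 with weight $2N-1$, and define $\hat w$ by

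$$r_0\cdot\hat w=\sigma,\qquad r_0'^\top\hat w=a-F,\qquad\nu\cdot\hat w=b. \tag{5.5}$$

Then $\hat w\in\mathcal H^s_{2N-2}(\mathcal B)\subset\mathcal H^s_N(\mathcal B)$. The map $w\mapsto\zeta\hat w$ on $\mathcal H^s_N$ is the sum of a bounded quadratic map independent of $\varepsilon$ and a constant that tends to zero with $\varepsilon$. For small $\varepsilon$, it is a contraction of a small closed ball into itself. Let $w$ be its fixed point.

Put $\tilde r=r_0+w$. This function extends to a $C^k$ function at $0$, and $\tilde J_*=r_0'(0)$ has full column rank. Near $0$ we have $w=\hat w$ and $e^\varepsilon=e$. The first equation of (5.5) gives $\|\tilde r\|^2=\|r_0\|^2=2f$. By (5.2), (5.5) and Proposition 4,

$$\tilde J^\top\tilde J=r_0'^\top r_0'+a'+a'^\top-2\Gamma(a-F)-2\sigma K-2bH+V.$$

Multiplying by $v$ and using (5.3), we obtain $\tilde J^\top\tilde Jv=g-e+e^\varepsilon=g$. □

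We next show that the additional component is needed. With only $n+1$ components, (3.1) conceals a Cauchy problem for a heat equation in the sideways direction, which is ill-posed for smooth data.

Let $n\ge2$, $r(x)=(x,1)$, $t=\|x\|$ and $\rho=\sqrt{1+t^2}$. For a smooth function $c$ with $c(0)=1$, define

$$v_c=x/\omega,\qquad\omega=t^2/\rho^2+\rho^2c^2. \tag{5.6}$$

This field is admissible, since $v_c'(0)=G_*=I$. Near the $(x_1,x_2)$-plane we use the coordinates

$$x=t\Big(\sqrt{1-\|\xi\|^2}\cos u,\ \sqrt{1-\|\xi\|^2}\sin u,\ \xi\Big),\qquad\xi\in\mathbf R^{n-2}.$$

Choose a smooth function $\eta$ with $0\le\eta\le1$, supported in $(-1/2,1/2)$ and equal to one near $0$. Choose a smooth nonzero $\beta\ge0$ supported in $(1/2,1)$. With $\tau_j=2^{4^j}$ and $|u|\le\pi$, put

$$\delta(t,u)=\eta(u)\sum_{j\ge1}e^{-\sqrt{\tau_j}}\beta(\tau_jt)\cos(8\tau_j^2u),$$

$$c_0=1+x_1x_2,\qquad c_1=c_0+t^2\delta(t,u)\eta(\|\xi\|).$$

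Every derivative of the $j$th term is bounded by a constant times a power of $\tau_j$ times $e^{-\sqrt{\tau_j}}$. Thus $c_1$ is smooth, including at $0$. Note that $\cos2u\ge1/2$ on the support of $\eta$.

**Lemma 2.** *Let $c=c_0$ or $c=c_1$, and suppose that $v_c$ has a $C^4$ realization with $n+1$ components. Then, for small $T$, there is a function $\ell$ on $[0,T]\times\mathbf T$ such that $\ell/t$ is positive, of class $C^3$ and equal to one at $t=0$, and*

$$\mathcal K(c,\ell)\equiv\ell_{tt}-\frac{c_t}c\ell_t+\frac{cc_{uu}}\ell-\frac{cc_u\ell_u}{\ell^2}+c^2\ell=0\qquad(t>0). \tag{5.7}$$

*Here $c$ is restricted to $\xi=0$.*

*Proof.* Write the realization as $\rho\theta$ with $\|\theta\|=1$. Then $\tilde J^\top\tilde J=xx^\top/\rho^2+\rho^2\theta'^\top\theta'$, and (3.1) becomes

$$\theta'^\top\theta'x=c^2x. \tag{5.8}$$

In particular, $\theta'(0)^\top\theta'(0)=I$.

Let $\partial_1=\partial_u$, and let $\partial_2,\dots,\partial_{n-1}$ be the derivatives in $\xi$. Indices $a,d$ range over all these directions, and $j,l$ over those of $\xi$. By (5.8), $\theta_t=c\nu$, where $\nu$ is a unit vector orthogonal to $\theta$ and to every $\partial_a\theta$. Put $E_{ad}=\partial_a\theta\cdot\partial_d\theta$ and $A_{ad}=\partial_a\nu\cdot\partial_d\theta$.

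For small $t>0$, the vectors $\theta,\nu,\partial_a\theta$ form a basis of $\mathbf R^{n+1}$. This is where the number of components is used. Expansion in this basis gives

$$\nu_t=-c\theta-\sum_{a,d}E^{ad}(\partial_ac)\partial_d\theta,\qquad \partial_a\nu\cdot\partial_d\nu=(AE^{-1}A)_{ad},$$

where upper indices denote entries of the inverse. Hence

$$E_t=2cA,\qquad A_t=cAE^{-1}A-\operatorname{Hess}c-cE, \tag{5.9}$$

where $\operatorname{Hess}$ is the covariant Hessian of the metric $E$ at fixed $t$.

Write $E=t^2M$ and $c=1+t^2\kappa$. Up to $t=0$, the matrix $M$ is $C^3$ and $\kappa$ is smooth. At $t=0$, $M$ is the standard metric of the unit sphere. Eliminating $A$ from (5.9) gives

$$(tM)_{tt}=t\Big[\tfrac12M_tM^{-1}M_t+\frac{c_t}cM_t+\Big(\frac{2c_t}{tc}-2c^2\Big)M-2c\operatorname{Hess}\kappa\Big], \tag{5.10}$$

in which $c_t/t$ is smooth.

We claim that $M_{1j}=0$ on $\xi=0$; this is vacuous for $n=2$. On $\xi=0$, put $p_j=M_{1j}$ and $q_j=\partial_jM_{11}$. Both vanish at $t=0$. Each $M^{1j}$ is a linear combination of the $p_l$, and $\partial_jM^{11}=O(\|p\|+\|q\|)$.

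Since $\kappa$ is even in $\xi$, on $\xi=0$ we have

$$(\operatorname{Hess}\kappa)_{1j}=-\kappa_u\Gamma^1_{1j},\qquad \partial_j(\operatorname{Hess}\kappa)_{11}=-\kappa_u\partial_j\Gamma^1_{11}-\sum_l(\partial_{jl}\kappa)\Gamma^l_{11},$$

where $\Gamma$ now denotes the Christoffel symbols of $M$. Here $\Gamma^1_{1j}$ equals $\frac12M^{11}q_j$ plus a linear combination of the $p_l$. Moreover,

$$\Gamma^a_{11}=\tfrac12M^{a1}\partial_1M_{11}+\sum_lM^{al}\big(\partial_1M_{1l}-\tfrac12\partial_lM_{11}\big).$$

Thus both $\Gamma^l_{11}$ and $\partial_j\Gamma^1_{11}-\frac12M^{11}(q_j)_u$ are $O(\|p\|+\|p_u\|+\|q\|)$ on $\xi=0$.

Each term of $(M_tM^{-1}M_t)_{1j}$ contains a factor $(M_{1l})_t$ or $M^{1l}$. Each term of $(M_tM^{-1}M_t)_{11}$ other than $M^{11}((M_{11})_t)^2$ contains two such factors. The $(1,j)$ entries of (5.10), and the derivatives $\partial_j$ of its $(1,1)$ entry, therefore give

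$$(tp)_{tt}=t\,(D_1p+D_2p_t+\kappa_uD_3q), \tag{5.11}$$

$$(tq)_{tt}-b\,(tq)_u=t\,O(\|p\|+\|p_t\|+\|p_u\|+\|q\|+\|q_t\|). \tag{5.12}$$

Here the $D_i$ are $C^1$ matrices and $b=c\kappa_uM^{11}$. Since $\kappa_u=\cos2u+\delta_u$, the function $b$ is $\cos2u$ times a positive $C^1$ function for small $t$. Hence $|b_t|\le C_0|b|$.

Put $Q=tq$ and $P=(tp,tp_u)$. These functions and their $t$-derivatives vanish at $t=0$. By (5.11) and its $u$-derivative,

$$\|P_{tt}\|\le C\big(\|P_t\|+\|P\|/t+\|Q\|+\|bQ_u\|\big).$$

For fixed $u$, Gronwall's inequality applied to $\max_{[0,t]}\|P_t\|$ yields

$$\|P_t\|+\|P\|/t\le C\int_0^t(\|Q\|+\|bQ_u\|). \tag{5.13}$$

Combining (5.12), (5.13) and (4.2), we get

$$\|Q_{tt}-bQ_u\|_\tau\le C\big(\|Q_t\|_\tau+\tau^{-1}\|Q\|_\tau+\tau^{-1}\|bQ_u\|_\tau\big).$$

Apply Proposition 6 to each component of $Q$ and absorb these terms. We obtain $\|Q\|_\tau\le Ce^{-\tau\varphi(T)}$ for all large $\tau$. Since $\varphi$ is strictly increasing, $Q=0$. Then $P=0$ by (5.13), which proves the claim.

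With $\ell=\sqrt{E_{11}}$ on $\xi=0$, the $(1,1)$ entries of (5.9) now reduce to (5.7). □

**Lemma 3.** *The field $v_{c_1}$ has no $C^4$ realization with $n+1$ components.*

*Proof.* Suppose that it has one. The analytic field $v_{c_0}$ has one by Theorem 1. Let $\ell_1$ and $\ell_0$ be the corresponding functions from Lemma 2, and put $z=\ell_1-\ell_0$. Then $z=z_t=0$ at $t=0$.

On $\xi=0$ we have $c_0=1+\frac12t^2\sin2u$. It follows that

$$\mathcal K(c_0,\ell_1)-\mathcal K(c_0,\ell_0)=z_{tt}-bz_u+b_1z_t+b_0z\equiv Lz,$$

where $b_1=-(c_0)_t/c_0$, the function $b_0$ is bounded, and

$$b=c_0(t/\ell_1)^2\cos2u=\cos2u+O(t).$$

In particular, $|b_t|\le C_0|b|$. We shrink $T$ so that Proposition 6 applies. By (5.7),

$$F\equiv Lz=\mathcal K(c_0,\ell_1)-\mathcal K(c_1,\ell_1)=-t\delta_{uu}(1+O(t))+O\big(t(|\delta|+|\delta_t|+|\delta_u|)\big).$$

Let $\tau=\tau_j$ and $\varepsilon=e^{-\sqrt\tau}$, with $j\to\infty$. On the strip where $s\equiv\tau t\in(1/2,1)$,

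$$F=64\varepsilon\tau^3\big[s\beta(s)\eta(u)\cos(8\tau^2u)+O(1/\tau)\big]. \tag{5.14}$$

Outside this strip, $e^{-\tau\varphi}|F|\le C\varepsilon$. Indeed, on the strip belonging to $\tau_i$ with $i>j$, we have $|F|\le C\tau_i^3e^{-\sqrt{\tau_i}}\le C\varepsilon$. On those with $i<j$, $F$ is bounded and $\tau\varphi\ge\tau^{3/4}/4$. Elsewhere $F=0$.

Hence $\|F\|_\tau\le C\varepsilon\tau^{5/2}$. Proposition 6, after absorption of the terms with $b_0$ and $b_1$, gives

$$\|z\|_\tau\le C\varepsilon\tau. \tag{5.15}$$

We test the equation $Lz=F$ against

$$\psi=\eta(u)\exp\big(8\mathrm i\tau^2u-2(1-\mathrm i)\tau t\sqrt{\cos2u}\big).$$

We have $|\psi|\le e^{-\sqrt2\tau t}$ and $\psi_{tt}=-8\mathrm i\tau^2(\cos2u)\psi$. The leading terms of $\psi_{tt}+b\psi_u$ cancel, so

$$L^*\psi\equiv\psi_{tt}+(b\psi)_u-(b_1\psi)_t+b_0\psi=O\big((\tau+\tau^2t)e^{-\sqrt2\tau t}\big).$$

Since $\varphi\le t$, the $L^2$ norm of $e^{\tau\varphi}L^*\psi$ is $O(\tau^{1/2})$. Integration by parts and (5.15) give

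$$\Big|\iint F\psi\Big|\le C\varepsilon\tau^{3/2}+C\tau e^{-\tau T}=o(\varepsilon\tau^2). \tag{5.16}$$

On the other hand, (5.14), the bound outside the strip and the Riemann-Lebesgue lemma give

$$\frac1{\varepsilon\tau^2}\iint F\psi\ \longrightarrow\ 32\iint s\beta(s)\eta(u)^2e^{-2(1-\mathrm i)s\sqrt{\cos2u}}\,ds\,du.$$

This limit has positive imaginary part, because $0<2s\sqrt{\cos2u}<\pi$ on the support of the integrand. This contradicts (5.16). □

It remains to turn $v_{c_1}$ into a Newton field.

**Theorem 3.** *For every $n\ge2$, there is a smooth residual function with $n+1$ components, satisfying (A1)–(A3), whose Newton field $G^{-1}g$ has no $C^4$ realization with $n+1$ components on any neighborhood of $x_*$.*

*Proof.* Start from $r(x)=(x,1)$ and $v=v_{c_1}=x/\omega$. Define

$$p(x)=x\exp\int_0^1\frac{\omega(sx)-1}{s}\,ds.$$

This map is smooth, $p'(0)=I$, and $p'x=\omega p$. Hence $p'v=p$.

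Write $\hat f(p)$ for $f$ in the local coordinates $p$, and put

$$\chi(p)=-\hat f(0)+\int_0^1\frac{\hat f(sp)-\hat f(0)}{s^2}\,ds.$$

Since $\nabla\hat f(0)=0$, the function $\chi$ is smooth. It satisfies $\nabla\chi(0)=0$, $\nabla^2\chi(0)=I$ and $p\cdot\nabla\chi-\chi=\hat f$.

Thus $\bar x=\nabla\chi(p)$ is a smooth local coordinate system, and $df=p\cdot d\bar x$. In the variables $\bar x$, the gradient of $f$ is $p$, and the identity $p'v=p$ becomes the Newton equation. The residual function $\bar x\mapsto(x(\bar x),1)$ satisfies (A1)–(A3). The conclusion follows from Lemma 3 and the invariance of (3.1). □

We finally return to the model (1.2).

**Corollary 1.** *Suppose that (A1)–(A3) hold, and let $k\ge1$ be finite. Assume either that $r$ is analytic and $m\ge n+1$, or that $m\ge n+2$. Then there is an orthogonal matrix function $U(x)$ near $x_*$, analytic in the first case and $C^k$ in the second, such that the Gauss-Newton method for $\tilde r=Ur$ is Newton's method for $f$. The matrix $W=U^\top\tilde J-J$ satisfies $W^\top r=0$, and (1.2) with this $W$ yields the Newton step at every point near $x_*$.*

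*Proof.* Take a realization from Theorem 1 or 2 and append zeros to obtain $m$ components. After a constant orthogonal transformation, $\tilde r_*=r_*$. Put $h=r+\tilde r$ and $U=2hh^\top/\|h\|^2-I$. Then $U$ is orthogonal and $Ur=\tilde r$. Finally, $W^\top r=\tilde J^\top\tilde r-J^\top r=0$ and $\|r+(J+W)d\|=\|\tilde r+\tilde Jd\|$. □

**Remark 1.** Every smooth iteration with $v'(x_*)=I$ is admissible. So is every iteration with $v=B(x)^{-1}g$ for a smooth symmetric positive definite $B(x)$. Theorems 1 and 2 therefore also cover Chebyshev's method, the gradient method with a fixed positive stepsize, and the Levenberg-Marquardt method with a fixed positive parameter. They even cover $v=x-x_*$, for which the Gauss-Newton method ends in one step from every nearby point.

**Remark 2.** Assumption (A3) cannot be dropped. For any realization, $g\cdot v$ is the squared norm of the projection of $\tilde r$ onto the range of $\tilde J$, so $g\cdot v\le2f$. If $r_*=0$ and $f_3$ is the cubic Taylor term of $f$, direct expansion gives

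$$2f-g^\top G^{-1}g=2f_3(x)+O(\|x\|^4).$$

Unless $f_3$ vanishes, this takes negative values arbitrarily near $x_*$. Newton's method then has no realization with any number of components.

## 6. Concluding Remarks

Near a minimizer with nonzero residual and positive definite Hessian, we have determined which smooth iterations are Gauss-Newton methods for the same objective. An admissible analytic iteration for an analytic objective needs exactly $n+1$ components. For smooth data with $n\ge2$, the worst case needs exactly $n+2$ components in each class $C^k$ with $4\le k<\infty$. Theorem 1 also shows that an analytic residual function with $n+1$ components and full-rank Jacobian is determined near such a minimizer, up to a constant orthogonal factor, by its norm and its Gauss-Newton steps.

These are local existence results. The constructions use $x_*$ and higher derivatives of $f$, so they do not replace the secant updates analyzed in [11]. They reproduce the Newton step, and we do not claim that $\tilde J^\top\tilde J=G$ away from $x_*$. We have not decided whether Theorem 2 holds with $k=\infty$, or how many components a realization on a whole level set requires.
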